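\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks = true, citecolor = blue, linkcolor = black}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{question}[definition]{Question}

\DeclareMathOperator{\vol}{vol}

\title{Deciding the weak termination of Nielsen transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nielsen transformations terminate \emph{weakly} on a word equation if they produce only finitely many equations from it, so that a procedure that never revisits an equation must halt. We characterize weak termination, and prove it decidable, in two settings. The main one is that of the coherent extended word equations of Przybocki and Barrett, which have no letters and whose length constraints are given by an order on the boundaries of the variables. The other is that of ordinary word equations, with letters but without length constraints. In both, weak termination fails exactly when one can reach an equation $(Xu,wXv)$ in which $X$ has a third occurrence and may be arbitrarily long compared with the nonempty word $w$. Strong termination of coherent extended word equations reduces to weak termination, so it is decidable too, as Przybocki and Barrett conjectured.
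\end{abstract}

\tableofcontents

\section{Introduction}

Fix a finite set $\Gamma$ of \emph{letters} and a finite set $\mathcal{X}$ of \emph{variables}. A \emph{word equation} is a pair $(U,V)$ of words over $\mathcal{X} \cup \Gamma$. To solve it is to substitute words over $\Gamma$ for the variables so that the two sides become equal. The simplest way to search for a solution is to guess how the first symbols of the two sides overlap, substitute accordingly, and cancel. Such a step is called a \emph{Nielsen transformation}.

\begin{example} \label{ex-intro}
Substituting $\mathtt{a}X$ for $X$ and canceling takes $(X\mathtt{a},\mathtt{a}X)$ to itself. Applied $k$ times, the same step takes $(XX\mathtt{a},\mathtt{a}XX)$ to $(X\mathtt{a}^kX\mathtt{a},\mathtt{a}X\mathtt{a}^kX)$. A procedure that explores each reachable equation once halts on the first equation and runs forever on the second.
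\end{example}

Matiyasevich~\cite{matiyasevich} observed that only finitely many equations are reachable from a \emph{quadratic} equation, meaning one in which each variable occurs at most twice. Much later work rests on this observation (e.g., \cite{daymanea,linmajumdar}). Less is known outside the quadratic case. Nepeivoda~\cite{nepeivoda} obtained finiteness for several further classes by adding simplification rules. Eisenhofer, Seiser, Bj{\o}rner, and Kov\'acs~\cite{powers} introduced a power operator to avoid the kind of growth seen in Example~\ref{ex-intro}. We know of no earlier description of all the equations for which the reachable set is finite.

Solvers also use information about lengths to discard transformations. Word equations with length constraints were recently shown to be undecidable \cite{gambhir,ternary}, so every such solver is incomplete, and one would like to know on which inputs it halts. Przybocki and Barrett~\cite{pb} proposed a model for this question. Their \emph{extended word equations} have no letters and come with an order recording the relative positions of the variable boundaries. An extended word equation is \emph{strongly terminating} if it admits no infinite sequence of transformations, and \emph{weakly terminating} if only finitely many extended word equations are reachable from it. They proved a sufficient condition for strong termination and a partial converse. They also left two problems: to show that strong termination is decidable, and to determine which extended word equations are weakly terminating.

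We solve the second problem. Theorem~\ref{thm-main} says that a coherent extended word equation is weakly terminating unless it can reach a \emph{pump}, which is an equation that grows for the same reason as the one in Example~\ref{ex-intro}. Pumps can be recognized by linear programming. Hence a breadth-first search that stops at the first pump always halts, and it decides weak termination. The first problem is a special case of the second (Proposition~\ref{prop-strong}). Theorem~\ref{thm-ordinary} gives the same characterization for word equations with letters and without length constraints, by a much shorter argument. We do not treat letters and length constraints together, nor length constraints beyond those given by the boundary order.

The difficulty in Theorem~\ref{thm-main} is that an infinite sequence of transformations can behave like the Euclidean algorithm on irrational inputs, while the constraints forbid the obvious ways of steering it toward a pump. We pass to real lengths and study the graph of positions that the equation identifies. Our main tool is a closing theorem for this graph (Theorem~\ref{thm-closing}). It turns infinite components into closed walks of a useful kind by perturbing the lengths, and it does so while respecting one extra linear equation. Its proof identifies the number of components with the degree of a vector bundle on the projective line. We then show that one extra equation is enough, however many the boundary order imposes.

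\section{Preliminaries} \label{sec-prelim}

\subsection{Nielsen transformations}

For a word $w$, let $|w|$ be its number of symbols and $|w|_x$ the number of occurrences of $x$. If $w \neq \varepsilon$, its first symbol is its \emph{head}, and $w^+$ is $w$ without its head. The \emph{size} of $(U,V)$ is $|U|+|V|$, and its \emph{dual} is $(V,U)$. We specify a substitution by the variables it moves.

Suppose $U$ and $V$ have heads $x$ and $y$. A \emph{Nielsen transformation} replaces $(U,V)$ by $(U',V') = (T(U)^+,T(V)^+)$, where $T$ is one of the following substitutions.
\begin{enumerate}[label=\Roman*.]
\item The identity if $x=y$. Otherwise, $y \mapsto x$ if $y$ is a variable, and $x \mapsto y$ if only $x$ is a variable.
\item $x \mapsto yx$, provided that $x$ is a variable and $x \neq y$.
\item $y \mapsto xy$, provided that $y$ is a variable and $x \neq y$.
\end{enumerate}
Steps of cases II and III are \emph{strict}. In a strict step, the substituted variable \emph{wins} and the other head \emph{loses}. This terminology is customary for the closely related induction of Rauzy~\cite{rauzy}. After a strict step, the winner is still a head, and each of its other occurrences is directly preceded by the loser. If $X$ beats $y$, then
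\begin{equation} \label{eq-counts}
|U'|_y = |U|_y + |U|_X - 1 \quad\text{and}\quad |V'|_y = |V|_y + |V|_X - 1,
\end{equation}
and the counts of all other symbols are unchanged.

An \emph{erasure} deletes all occurrences of a variable that is a head. The \emph{Nielsen graph} $\mathcal{N}_{U,V}$ is the directed graph of word equations reachable from $(U,V)$ by Nielsen transformations and erasures. A case I step with distinct heads is a strict step followed by an erasure, so omitting such steps, as some authors do, gives the same vertices. A \emph{path} in a graph is a walk with no repeated vertex.

\begin{lemma} \label{lem-strict}
In an infinite sequence of Nielsen transformations and erasures, all but finitely many steps are strict.
\end{lemma}
\begin{proof}
Erasures and case I steps with distinct heads reduce the number of distinct variables, so there are finitely many of them. A case I step with equal heads reduces the size, so some later step is strict. After a strict step the heads are distinct, so from then on every step is strict.
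\end{proof}

\subsection{Extended word equations}

We recall the model of \cite{pb} in slightly different notation. In this subsection, equations have no letters.

A \emph{length function} is a vector $L \in \mathbb{R}^{\mathcal{X}}$, extended additively to words. The \emph{boundaries} of $(U,V)$ are the nonempty prefixes of $U$ and the nonempty prefixes of $V$, with the two sides kept distinct. The \emph{position} of a boundary $b$ under $L$ is $L(b)$. A \emph{boundary order} is a strict weak order $<$ on the boundaries that extends the prefix order on each side and in which $U$ and $V$ are tied. We write $b \approx b'$ for a tie, and $b \lesssim b'$ if $b<b'$ or $b \approx b'$.

\begin{definition}
An \emph{extended word equation} is a triple $E=(U,V,<)$, where $<$ is a boundary order. Let $C(E)$ be the set of positive length functions $L$ such that
\[
b<b' \Longleftrightarrow L(b)<L(b')
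\]
for all boundaries $b,b'$. We say that $E$ is \emph{coherent} if $C(E) \neq \emptyset$.
\end{definition}

More generally, a \emph{length cone} for $(U,V)$ is a nonempty set $C$ of positive length functions satisfying $L(U)=L(V)$ that is defined by finitely many homogeneous rational linear equations and strict inequalities. Rational points are dense in $C$, so $C$ contains integer points. The closure $\overline{C}$ is obtained by making the inequalities weak, and $\overline{C}+C \subseteq C$. In particular, if $E$ is coherent, then $\overline{C}(E)$ consists of the nonnegative $L$ for which $b \lesssim b'$ implies $L(b) \le L(b')$.

An \emph{extended Nielsen transformation} of a coherent $E$ applies case I, II, or III according as the first boundary of $U$ is tied with, greater than, or less than the first boundary of $V$. The minimal boundaries are \emph{removed}. There are two of these in case I and one otherwise. Every other boundary $b$ survives as $T(b)^+$. The new boundary order may be any one that agrees with the old order on the surviving boundaries. We consider only transformations whose result is coherent. Let $\mathcal{G}_E$ be the directed graph of extended word equations reachable from $E$ in this way. All its out-degrees are finite.

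\begin{definition}
A coherent extended word equation $E$ is \emph{strongly terminating} if $\mathcal{G}_E$ has no infinite walk, and \emph{weakly terminating} if $\mathcal{G}_E$ is finite.
\end{definition}

There are finitely many equations of each size, so $E$ is weakly terminating if and only if the sizes in $\mathcal{G}_E$ are bounded. If they are not, K\H{o}nig's lemma gives an infinite path from $E$, and the size tends to infinity along it. The same applies to $\mathcal{N}_{U,V}$.

A positive integer length function $L$ with $L(U)=L(V)$ determines a finite sequence of Nielsen transformations, called its \emph{run}. If the heads have equal length, we apply case I. Otherwise the longer head wins, and we subtract the length of the loser from that of the winner. The run ends at $(\varepsilon,\varepsilon)$. At each stage, the current lengths determine a boundary order.

\begin{lemma} \label{lem-runs}
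Let $E$ be coherent. The run of an integer point of $C(E)$ is a walk in $\mathcal{G}_E$, and every finite walk from $E$ is an initial segment of such a run.
\end{lemma}
\begin{proof}
A step of a run lowers the positions of all surviving boundaries by the same amount, which gives the first claim (compare \cite[Proposition~8.1]{pb}).

Now consider a step from $E$ to $E'$ with substitution $T$. Let $L' \in C(E')$ be an integer point, and put $L = L' \circ T$. All the words $T(b)$ have the same head $Z$, so $L(b) = L'(Z) + L'(T(b)^+)$. The boundaries with $T(b)^+=\varepsilon$ are the minimal ones, and the order of the others is retained in $E'$. Hence $L \in C(E)$. The first step of its run leads to $E'$, with lengths that agree with $L'$ on every variable that still occurs. The second claim follows by induction.
\end{proof}

\section{Pumps} \label{sec-pumps}

Consider a word equation $(Xu,wXv)$, where $X$ is a variable and $w$ is a nonempty word not containing $X$. If $X$ wins $|w|$ times in a row, the effect is to substitute $wX$ for $X$ in $u$ and $v$. We call these $|w|$ steps a \emph{lap}. If $X$ does not occur in $uv$, then a lap returns to the same word equation, and the size stays constant on the way. Otherwise every lap increases the size.

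\begin{definition}
A word equation is a \emph{pump} if it or its dual has the form $(Xu,wXv)$, where $w$ is nonempty, the variable $X$ does not occur in $w$, and $X$ occurs in $uv$. A coherent extended word equation $E$ is a \emph{pump} if its word equation has this property and, in addition, $L(X)/L(w)$ is unbounded on $C(E)$.
\end{definition}

The last condition holds if and only if some $L \in \overline{C}(E)$ has $L(w)=0<L(X)$, so it can be tested by linear programming. Our results are as follows.

\begin{theorem} \label{thm-main}
A coherent extended word equation $E$ is weakly terminating if and only if $\mathcal{G}_E$ contains no pump. It is decidable whether $E$ is weakly terminating.
\end{theorem}

\begin{theorem} \label{thm-ordinary}
Let $(U,V)$ be a word equation, possibly with letters. Then $\mathcal{N}_{U,V}$ is finite if and only if it contains no pump. It is decidable whether $\mathcal{N}_{U,V}$ is finite.
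\end{theorem}

A pump admits any number $j$ of laps. In the extended setting, one takes the run of an integer $L$ with $L(X)>jL(w)$. So a graph that contains a pump is infinite. Once the converse is known, decidability follows: a breadth-first search either exhausts the graph or finds a pump. For both theorems, it therefore remains to find a pump in an infinite graph.

\begin{example}
The word equation $(ZXY,YYZ)$ is a pump, because of the variable $Y$. But it forces $L(X)=L(Y)$, and every coherent boundary order on it is weakly terminating. Indeed, case II returns to the same word equation. Case I leads to $(XZ,ZZ)$ and then to $(X,X)$. Case III leads to $(XZY,YZYZ)$, after which the lengths force $(XZY,ZYZ)$ and then the quadratic equation $(XY,YX)$. The order with $YY<Z$ is not strongly terminating.
\end{example}

\section{Word equations without length constraints} \label{sec-ordinary}

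This section proves Theorem~\ref{thm-ordinary}. Its two lemmas will be used again for Theorem~\ref{thm-main}.

\begin{definition}
An infinite sequence of Nielsen transformations is \emph{settled} if all its steps are strict, every symbol that wins does so infinitely often, and every symbol that loses does so infinitely often. The variables that win are \emph{active}.
\end{definition}

By Lemma~\ref{lem-strict}, every infinite walk in $\mathcal{N}_{U,V}$ or $\mathcal{G}_E$ becomes settled after we discard an initial segment.

\begin{lemma} \label{lem-one}
If $X$ is the only active variable of a settled sequence, then its first equation is, up to duality, $(Xu,wXv)$ with $w$ nonempty and free of $X$, and the sequence consists of laps.
\end{lemma}
\begin{proof}
Say that $X$ is the left head. If $X$ did not occur on the right, the right side would become shorter at every step. So $X$ occurs there, and it is not the right head because the first step is strict.
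\end{proof}

\begin{lemma} \label{lem-gaps}
Suppose a settled sequence has at least two active variables. If the number of occurrences of active variables is bounded along the sequence, then so is the size.
\end{lemma}
\begin{proof}
A \emph{gap} is a maximal factor of a side that contains no active variable. It suffices to bound the lengths of the gaps. At some point the winner changes, and at that point both heads are active.

Consider any moment at which both heads are active, and say that $X$ beats $Y$. This step creates no new nonempty gap, and afterward every occurrence of $X$ other than the head is directly preceded by $Y$. The side opposite to $X$ now begins with a possibly empty gap $g$. An active variable follows $g$, since otherwise $X$ would win all remaining steps. The next $|g|$ steps are won by $X$, and they insert $g$ between $Y$ and $X$ at each occurrence of $X$ other than the head. Thus all new gaps are factors of $g$, and at the end both heads are active again. By induction, the maximum length of a gap never increases after the first change of winner.
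\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ordinary}]
Suppose that $\mathcal{N}_{U,V}$ is infinite and contains no pump. Take a settled path along which the size tends to infinity. If it had just one active variable, its first equation would be a pump by Lemma~\ref{lem-one}. So it has at least two.

Consider a strict step from an equation $(U_0,V_0)$ of $\mathcal{N}_{U,V}$. If the loser is a letter, no variable changes its counts. Otherwise the heads are variables $X$ and $Y$, on the left and right respectively. Since the equation is not a pump, $|V_0|_X \le 1$ and $|U_0|_Y \le 1$. By \eqref{eq-counts}, the loser then occurs at most $|U_0|_X$ times on the left and at most $|V_0|_Y$ times on the right. Hence the largest number of occurrences of a variable on one side never increases. This contradicts Lemma~\ref{lem-gaps}.
\end{proof}

In the extended setting, a head may occur many times on the opposite side without the equation being a pump, so this argument does not apply. Until the end of Section~\ref{sec-sufficient}, all equations are free of letters.

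\section{The position graph} \label{sec-position}

Once lengths are fixed, a word equation says that certain points inside the variables carry the same letter. We record this in a graph. For integer lengths, this is the familiar method of filling the positions \cite{kmp}. For real lengths, it is a system of isometries as in \cite{glp}.

\begin{definition}
Let $L$ be a nonnegative length function with $L(U)=L(V)$. The \emph{position graph} $P(U,V,L)$ has a vertex $(X,x)$ for each variable $X$ of $UV$ and each real \emph{offset} $x \in [0,L(X))$. For each real $p \in [0,L(U))$, let $uX$ and $vY$ be the prefixes of $U$ and $V$ such that
\[
L(u) \le p < L(uX) \quad\text{and}\quad L(v) \le p < L(vY).
\]
The \emph{edge at position $p$} goes from $(X,p-L(u))$ to $(Y,p-L(v))$. Its \emph{shift} is the linear form $L' \mapsto L'(u)-L'(v)$.
\end{definition}

A vertex $(X,x)$ has degree $|UV|_X$, where loops count twice. Walks in a position graph may traverse edges backward, which negates the shift, and components are taken in this undirected sense. The shift of a walk is the sum of the shifts of its edges. A walk with shift $g$ increases the offset by $g(L)$. So a closed walk has $g(L)=0$, although $g$ need not vanish at other length functions.

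\begin{definition}
A closed walk is \emph{twisted} over a set of length functions if its shift does not vanish identically on that set. Let $C$ be a length cone for $(U,V)$. A \emph{leak} of $(U,V,C)$ consists of a rational $L \in \overline{C}$, a closed walk in $P(U,V,L)$ that is twisted over $C$, and an edge in the same component whose position exceeds those of all edges of the walk.
\end{definition}

\begin{example}
Take $(XYX,YXX)$, let $C$ consist of all positive length functions, and let $L(X)=1$ and $L(Y)=0$. The edge at position $0$ is a loop at $(X,0)$ with shift $L' \mapsto -L'(Y)$. The edge at position $1$ meets the same vertex, so we have a leak. The equation $(XY,YX)$ has the same twisted loop, but its component has no later edge.
\end{example}

Nielsen transformations act on position graphs by contraction. Call a case I step \emph{compatible} with a nonnegative $L$ if the heads have equal length, and call a strict step compatible if the winner is at least as long as the loser. The new lengths are then defined as in a run.

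\begin{lemma} \label{lem-contract}
Suppose a compatible step takes $(U,V,L)$ to $(U',V',L')$, and let $\ell$ be the length of the shorter head. The edges of $P(U,V,L)$ at positions in $[0,\ell)$ are pairwise disjoint. Contracting them, discarding isolated vertices, and subtracting $\ell$ from all positions gives the underlying graph of $P(U',V',L')$.
\end{lemma}
\begin{proof}
If the heads are $X$ and $Y$, these edges join $(X,p)$ and $(Y,p)$ for $p<\ell$. In case I, contracting them identifies the two heads. If $X$ beats $Y$, the contraction sends $(X,x)$ to $(Y,x)$ for $x<\ell$ and to $(X,x-\ell)$ for $x \ge \ell$, and it fixes the other vertices. This is the effect of substituting $YX$ for $X$.
\end{proof}

\section{A necessary condition for weak termination} \label{sec-necessary}

We show here that a weakly terminating equation has no leaks. It is convenient to allow some strict steps first, without recording the order of the new boundaries.

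Suppose a possibly empty sequence of strict steps in $\mathcal{G}_E$ leads from $E=(U,V,<)$ to an equation with sides $U'$ and $V'$. Let $\sigma$ be the composite substitution, so that $\sigma(U)=wU'$ and $\sigma(V)=wV'$ for some word $w$. Put
\[
C_\sigma(E) = \{L \mid L \text{ is positive and } L \circ \sigma \in C(E)\}.
\]
This set is nonempty by Lemma~\ref{lem-runs}, so it is a length cone for $(U',V')$.

\begin{theorem} \label{thm-leak}
If $(U',V',C_\sigma(E))$ has a leak, then $\mathcal{G}_E$ contains a pump. In particular, $E$ is not weakly terminating.
\end{theorem}

The proof has two parts. A leak gives an arithmetic progression of length functions whose runs contain larger and larger equations. Any such progression then leads to a pump.

\begin{definition}
A \emph{divergent progression} in a length cone $C$ is a sequence $L_k=kA+B$, with $A \in \mathbb{N}^{\mathcal{X}}$ and $B \in \mathbb{Z}^{\mathcal{X}}$, such that $L_k \in C$ for all large $k$ and the largest size in the run of $L_k$ tends to infinity with $k$.
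\end{definition}

\begin{lemma} \label{lem-progression}
If $(U,V,C)$ has a leak, then $C$ contains a divergent progression.
\end{lemma}
\begin{proof}
Scale the length function of the leak to an integer point $A \in \overline{C}$. All offsets and positions in one component of $P(U,V,A)$ have the same fractional part, and we may assume it is zero. Follow a walk from the twisted closed walk to the later edge, and let $p$ be the first position encountered that exceeds all positions of the closed walk. Then an end $(X,x)$ of the edge at $p$ is the base of a twisted closed walk $\gamma$ that uses only positions less than $p$. Let $g$ be the shift of $\gamma$. Choose an integer point $B \in C$ with $\delta = g(B) \neq 0$. Reversing $\gamma$ if necessary, we have $\delta>0$. Put $L_k=kA+B \in C$.

Suppose an edge of $P(U,V,A)$ at an integer position $q$ goes from $(Y,y)$ to $(Z,z)$ and has shift $h$. If $i \in [0,k)$ is farther than some constant from $0$ and $k$, then the same two occurrences give an edge of $P(U,V,L_k)$ from $(Y,ky+i)$ to $(Z,kz+i+h(B))$, at a position in $[kq,kq+k)$. Apply this to the edge at $p$ and to the edges of $\gamma$. We find a constant $K$ such that, whenever $K \le i < k-K$, the vertex $(X,kx+i)$ meets an edge at a position at least $kp$ and is joined to $(X,kx+i+\delta)$ by edges at positions less than $kp$. Hence at least $(k-2K)/\delta$ ends of edges at positions at least $kp$ are connected to each other by edges at positions less than $kp$.

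Consider the run of $L_k$ just before the step that contracts the edge at $kp$. By Lemma~\ref{lem-contract}, the remaining edges that precede it are pairwise disjoint. So the ends found above are now attached to at most two vertices. Some variable therefore occurs at least $(k-2K)/(2\delta)$ times.
\end{proof}

\begin{lemma} \label{lem-pump}
If $C(E)$ contains a divergent progression, then $\mathcal{G}_E$ contains a pump.
\end{lemma}
\begin{proof}
Let the progression be $L_k=kA+B$. We use induction on the number of variables with $A(X)>0$.

The comparison of two affine functions of $k$ is eventually constant. So there is a walk $E=E_0,E_1,\dots$ such that, for each $s$ and all sufficiently large $k$, the run of $L_k$ begins with $E_0,\dots,E_s$ and arrives at $E_s$ with lengths $kA_s+B_s$. This walk is infinite, since otherwise the runs would coincide for all large $k$.

The vectors $A_s \in \mathbb{N}^{\mathcal{X}}$ are nonincreasing, so they are eventually constant. After that, the values $B_s(Y)$ with $A_s(Y)=0$ are nonincreasing positive integers, so they are eventually constant too. By Lemma~\ref{lem-strict}, from some time $s$ on all steps are strict, every loser $Y$ has $A_s(Y)=0$, and every winner $X$ has $A_s(X)>0$. A winner remains a head until it loses, so one variable $X$ wins forever. By Lemma~\ref{lem-one}, we may write the word equation of $E_s$ as $(Xu,wXv)$. Every variable of $w$ loses, so the length of $w$ is the constant $d=B_s(w)$.

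If $X$ occurs in $uv$, then $E_s$ is a pump. Otherwise, restrict $k$ to multiples of $d$. From $E_s$, the run performs laps of constant size until the length of $X$ lies in $\{1,\dots,d\}$. That length is congruent to $B_s(X)$ modulo $d$, so it does not depend on $k$. The other lengths are unchanged. For large $k$, the run has thus arrived at a fixed $E' \in \mathcal{G}_E$, through equations of bounded size. The lengths at $E'$ form a divergent progression in $C(E')$, indexed by $k/d$, in which fewer variables grow. The induction hypothesis gives a pump in $\mathcal{G}_{E'} \subseteq \mathcal{G}_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-leak}]
Lemma~\ref{lem-progression} gives a divergent progression $L_k$ in $C_\sigma(E)$. The run of $L_k \circ \sigma$ performs the given strict steps and then continues as the run of $L_k$. So $L_k \circ \sigma$ is a divergent progression in $C(E)$, and Lemma~\ref{lem-pump} applies.
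\end{proof}

\section{A closing theorem} \label{sec-closing}

We next need a source of twisted closed walks. A \emph{system} $S$ is a finite list of equations $(u_1,v_1),\dots,(u_n,v_n)$ whose set of variables $\mathcal{Y}$ is nonempty. Let
\[
H(S) = \{L \in \mathbb{R}^{\mathcal{Y}} \mid L(u_i)=L(v_i) \text{ for all } i\}.
\]
For positive $L \in H(S)$, put $P(S,L)=P(u_1 \cdots u_n,v_1 \cdots v_n,L)$. On $H(S)$, the shift of an edge can be computed within the equation to which the edge belongs. The vertex set is a finite union of intervals, and we give it Lebesgue measure.

\begin{theorem} \label{thm-closing}
Let $H$ be a rational subspace of $H(S)$ of codimension at most one, and let $t \in H$ be positive. Suppose that almost every vertex of $P(S,t)$ lies in an infinite component. Then every neighborhood of $t$ in $H$ contains a positive rational $L$ such that $P(S,L)$ has a closed walk that is twisted over $H$.
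\end{theorem}

We argue by contradiction. For the rest of this section, assume that $N$ is a convex open neighborhood of $t$ in $H$, consisting of positive length functions, such that $P(S,L)$ has no closed walk twisted over $H$ for any rational $L \in N$. Let $d=\dim H$.

Here is the plan. We express the number of components as the maximum of a family of piecewise linear functions $D_{\mathcal{F}}$, indexed by the subspaces $\mathcal{F}$ of a vector space of dimension at most $d+1$. At a dense set of points, a subspace of dimension at least $d$ attains the maximum. This leaves so little room that, on a suitable convex set, the maximizing subspace cannot change. That will be incompatible with the behavior at $t$.

\subsection{Counting components}

For positive $L \in H$, let $\vol(L)$ be the integral, over all vertices of $P(S,L)$, of the reciprocal of the size of the component. This function is homogeneous of degree one. For integer $L$, it is the number of components with integer offsets, so it is positive at rational points. By hypothesis, $\vol(t)=0$.

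\begin{lemma} \label{lem-semicontinuous}
We have $\vol(L) \to 0$ as $L \to t$ in $H$.
\end{lemma}
\begin{proof}
Take a vertex of $P(S,t)$ whose offset is not in the countable group generated by the values of $t$. A walk from this vertex never uses an edge at position $0$ or at the position of a boundary. So for $L$ near $t$, there is a walk in $P(S,L)$ from the same vertex through the same occurrences, and its last vertex depends continuously on $L$. If the component in $P(S,t)$ is infinite, then the size of the component in $P(S,L)$ tends to infinity. The lemma follows by dominated convergence.
\end{proof}

We now linearize the equations. Saarela~\cite{saarela} encoded word equations with fixed lengths as linear equations over polynomials, and Holub and \v{Z}emli\v{c}ka~\cite{holub} developed the multivariate form of this idea. The coefficients are the abelianized derivatives of Fox~\cite{fox}.

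Let $\Lambda$ be the free abelian group of restrictions to $H$ of integer linear forms. Let $R=\mathbb{Q}[\Lambda]$ be the corresponding ring of Laurent polynomials, with monomials $e^g$ for $g \in \Lambda$, and let $\mathbb{K}$ be its field of fractions. For a word $w$, we write $e^w$ for the monomial of the form $L \mapsto L(w)$. Let $\mathcal{Z}$ be the space of all $f \in \mathbb{K}^{\mathcal{Y}}$ such that
\begin{equation} \label{eq-linear}
\sum_{uX \text{ prefix of } u_i} e^u f_X = \sum_{vY \text{ prefix of } v_i} e^v f_Y \qquad (1 \le i \le n).
\end{equation}
Setting every monomial equal to $1$ turns \eqref{eq-linear} into the equations of $H(S)$, and this cannot increase the rank. Hence
\begin{equation} \label{eq-dim}
\dim_{\mathbb{K}} \mathcal{Z} \le \dim H(S) \le d+1.
\end{equation}

\begin{definition}
Let $\mathcal{F} \subseteq \mathbb{K}^{\mathcal{Y}}$ be a subspace of dimension $r$. Its Pl\"ucker coordinates $p_I$ are the maximal minors of a basis, indexed by the $r$-element sets $I \subseteq \mathcal{Y}$. Scale them so that they lie in $R$ and have no common irreducible factor. For $L \in H$, put
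\[
D_{\mathcal{F}}(L) = \min_{I,g} g(L) + \min_{I,g} \Bigl( \sum_{X \in I} L(X) - g(L) \Bigr),
\]
where both minima range over the pairs $(I,g)$ such that $e^g$ appears in $p_I$.
\end{definition}

The scaled coordinates are unique up to a rational multiple of a monomial, which does not affect $D_{\mathcal{F}}$. Note that $D_{\mathcal{F}}$ is the minimum of finitely many forms in $\Lambda$. For $\mathcal{F}=0$, we have $p_\emptyset=1$ and $D_{\mathcal{F}}=0$.

To interpret $D_{\mathcal{F}}$, we use Grothendieck's splitting theorem, which holds over any field \cite{hazewinkel}: every vector bundle $\mathcal{V}$ on the projective line is isomorphic to a direct sum of line bundles $\mathcal{O}(d_j)$. Writing $h^0$ for the dimension of the space of global sections, we then have
\begin{equation} \label{eq-split}
\deg \mathcal{V} = \sum_j d_j \quad\text{and}\quad h^0(\mathcal{V}(-1)) = \sum_j \max(d_j,0).
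\end{equation}

Let $L \in H$ be an integer point. On the projective line over $\mathbb{K}$ with coordinate $z$, consider the bundle $\bigoplus_{X \in \mathcal{Y}} \mathcal{O}(L(X))$. We identify its rational sections with $\mathbb{K}(z)^{\mathcal{Y}}$, so that its global sections are the polynomial vectors with $\deg f_X \le L(X)$. The rule $e^g \mapsto e^g z^{g(L)}$ defines an embedding of fields $\varphi_L : \mathbb{K} \to \mathbb{K}(z)$. Let $\mathcal{F}_L$ be the subbundle (that is, the saturated subsheaf) whose rational sections are spanned by $\varphi_L(\mathcal{F})$.

\begin{lemma} \label{lem-degree}
For integer $L \in H$, we have $\deg \mathcal{F}_L = D_{\mathcal{F}}(L)$. For rational $L \in H$ and any subspaces $\mathcal{F}$ and $\mathcal{F}'$, we have
\[
D_{\mathcal{F} \cap \mathcal{F}'}(L) + D_{\mathcal{F}+\mathcal{F}'}(L) \ge D_{\mathcal{F}}(L) + D_{\mathcal{F}'}(L).
\]
\end{lemma}
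\begin{proof}
The determinant of $\mathcal{F}_L$ is the line subbundle of $\bigoplus_I \mathcal{O}(\sum_{X \in I} L(X))$ with rational section $(\varphi_L(p_I))_I$. Its degree is the sum of the orders of vanishing of this section. The map $\varphi_L$ extends from $R$ to an automorphism of the unique factorization domain $R[z,z^{-1}]$. So the $\varphi_L(p_I)$ have no common factor in that ring, nor in its localization $\mathbb{K}[z,z^{-1}]$. The section therefore has no zeros or poles away from $0$ and $\infty$. Its orders at $0$ and $\infty$ are the two minima in the definition of $D_{\mathcal{F}}(L)$, because distinct monomials $e^g$ cannot cancel.

For the inequality, we may scale $L$ to an integer point. The addition map $\mathcal{F}_L \oplus \mathcal{F}'_L \to (\mathcal{F}+\mathcal{F}')_L$ has kernel isomorphic to $(\mathcal{F} \cap \mathcal{F}')_L$ and has torsion cokernel. Taking degrees gives the result.
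\end{proof}

The inequality is the one that underlies the filtration of Harder and Narasimhan~\cite{hn}, and we will use it in a similar way.

Let $L \in N$ be rational, and let $O$ be a component of $P(S,L)$. It is finite. Choose a base vertex in $O$, with offset $x_0$. For $(X,x) \in O$, let $g_{X,x} \in \Lambda$ be the shift of a walk from the base vertex to $(X,x)$. This does not depend on the walk, since no closed walk is twisted over $H$. We have $g_{X,x}(L)=x-x_0$. Define $f^O \in R^{\mathcal{Y}}$ by
\[
f^O_X = \sum_{(X,x) \in O} e^{g_{X,x}},
\]
where the sum is over $x$. Changing the base vertex multiplies $f^O$ by a monomial. Let $\mathcal{M}(L)$ be the $\mathbb{K}$-span of all the vectors $f^O$.

\begin{lemma} \label{lem-max}
Let $L \in N$ be rational. Then $D_{\mathcal{F}}(L) \le \vol(L)$ for every subspace $\mathcal{F} \subseteq \mathcal{Z}$. Moreover, $\mathcal{M}(L) \subseteq \mathcal{Z}$ and $D_{\mathcal{M}(L)}(L)=\vol(L)$.
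\end{lemma}
\begin{proof}
Scaling $L$ does not change the vectors $f^O$, so we may replace it by an integer multiple with integer values. A global section of $\mathcal{Z}_L(-1)$ is a vector of polynomials
\[
f_X = \sum_{x=0}^{L(X)-1} f(X,x) z^x, \qquad f(X,x) \in \mathbb{K},
\]
that satisfies the equations obtained by applying $\varphi_L$ to the coefficients of \eqref{eq-linear}. Comparing the coefficients of each power of $z$, these equations say that $f(Y,y)=e^g f(X,x)$ whenever an edge at an integer position goes from $(X,x)$ to $(Y,y)$ with shift $g$. So the sections have a basis consisting of the vectors $z^{x_0}\varphi_L(f^O)$, one for each component $O$ with integer offsets. Thus $h^0(\mathcal{Z}_L(-1))=\vol(L)$, and each of these $f^O$ lies in $\mathcal{Z}$. Every other component is a translate of one of these and gives the same vector.

For $\mathcal{F} \subseteq \mathcal{Z}$, formula \eqref{eq-split} gives
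\[
D_{\mathcal{F}}(L) = \deg \mathcal{F}_L \le h^0(\mathcal{F}_L(-1)) \le h^0(\mathcal{Z}_L(-1)) = \vol(L).
\]
Now take $\mathcal{F}=\mathcal{M}(L)$. All the basis sections lie in $\mathcal{F}_L(-1)$, so the second inequality is an equality. They also span its rational sections, so every summand $\mathcal{O}(d_j)$ of $\mathcal{F}_L$ has $d_j \ge 1$. Hence the first inequality is an equality too.
\end{proof}

\subsection{Varying the lengths}

Call a point $L \in N$ \emph{generic} if it is rational and $\dim \mathcal{M}(L) \ge d$.

\begin{lemma} \label{lem-generic}
The generic points are dense in $N$.
\end{lemma}
\begin{proof}
In a given nonempty open subset of $N$, choose a rational $L$ that maximizes $\dim \mathcal{M}(L)$. The space $\mathcal{M}(L)$ is spanned by finitely many vectors $f^O$. After translating these components slightly, we may assume that their offsets avoid the group generated by the values of $L$. For rational $L' \in H$ near $L$, move each vertex $(X,x)$ of $O$ to $(X,x_0+g_{X,x}(L'))$. Each edge at such a vertex still belongs to the same pair of occurrences, so the result is a component of $P(S,L')$ with the same vector $f^O$. Thus $\mathcal{M}(L) \subseteq \mathcal{M}(L')$, and maximality gives equality.

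For $f \in R^{\mathcal{Y}}$, let $\bar{f}$ be the result of setting every monomial equal to $1$. The vector $\overline{f^O}$ counts the vertices of $O$ in each variable. After scaling $L'$ to an integer point, the sum of these vectors over its components with integer offsets is $L'$ itself. So the vectors $\bar{f}$ with $f \in \mathcal{M}(L) \cap R^{\mathcal{Y}}$ span a real space that contains every rational $L'$ near $L$, and hence contains $H$. Choose $d$ such vectors that are linearly independent. Some $d \times d$ minor is nonzero, so the corresponding vectors $f$ are linearly independent over $\mathbb{K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-closing}]
By Lemmas~\ref{lem-semicontinuous} and~\ref{lem-max} and the continuity of $D_{\mathcal{F}}$, we have $D_{\mathcal{F}}(t) \le 0$ for every $\mathcal{F} \subseteq \mathcal{Z}$. In particular, there is a form $\ell \in \Lambda$ with $D_{\mathcal{Z}} \le \ell$ and $\ell(t) \le 0$. The convex set
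\[
\Delta = \{L \in N \mid \ell(L) \le 0\}
\]
has nonempty interior in $H$, whether or not $\ell=0$. Choose a generic $L_0$ in this interior, and put $\mathcal{F}=\mathcal{M}(L_0)$. Then $D_{\mathcal{F}}(L_0)=\vol(L_0)>0$.

There is also a form $\ell' \in \Lambda$ with $D_{\mathcal{F}} \le \ell'$ and $\ell'(t) \le 0$. The rational polyhedron given by $\ell \le 0$ and $\ell' \le 0$ contains $t$, so it contains a rational point $t' \in N$. Let $L_1$ be the first zero of $D_{\mathcal{F}}$ on the segment from $L_0$ to $t'$. This point is rational, so $D_{\mathcal{M}(L_1)}(L_1)=\vol(L_1)>0$. Points of the segment just before $L_1$ lie in the interior of $\Delta$ and satisfy
\[
D_{\mathcal{M}(L_1)} > D_{\mathcal{F}} > 0.
\]
By Lemma~\ref{lem-generic}, these inequalities hold at some generic $L_2 \in \Delta$. Put $\mathcal{F}'=\mathcal{M}(L_2)$. By Lemma~\ref{lem-max},
\[
D_{\mathcal{F}'}(L_2) = \vol(L_2) \ge D_{\mathcal{M}(L_1)}(L_2) > D_{\mathcal{F}}(L_2),
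\]
so $\mathcal{F}' \neq \mathcal{F}$. Both spaces have dimension at least $d$, so $\mathcal{F}+\mathcal{F}'=\mathcal{Z}$ by \eqref{eq-dim}. Since $D_{\mathcal{Z}}(L_2) \le 0 < D_{\mathcal{F}}(L_2)$, Lemma~\ref{lem-degree} gives
\[
D_{\mathcal{F} \cap \mathcal{F}'}(L_2) \ge D_{\mathcal{F}}(L_2) + D_{\mathcal{F}'}(L_2) - D_{\mathcal{Z}}(L_2) > \vol(L_2).
\]
This contradicts Lemma~\ref{lem-max}.
\end{proof}

\section{A sufficient condition for weak termination} \label{sec-sufficient}

We turn to the remaining implication of Theorem~\ref{thm-main}.

\begin{theorem} \label{thm-sufficient}
Let $E$ be a coherent extended word equation. If $\mathcal{G}_E$ contains no pump, then $E$ is weakly terminating.
\end{theorem}

Throughout this section, suppose that $\mathcal{G}_E$ is infinite and contains no pump. Fix a settled path $E_0,E_1,\dots$ in $\mathcal{G}_E$ along which the size tends to infinity, and let $\mathcal{A}$ be its set of active variables. Let $(U_s,V_s)$ be the word equation of $E_s$, let $\sigma_s$ be the composite substitution of the first $s$ steps, and put $C_s=C_{\sigma_s}(E_0)$. By Theorem~\ref{thm-leak},
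\begin{equation} \label{eq-noleak}
(U_s,V_s,C_s) \text{ has no leak, for any } s \ge 0.
\end{equation}

We have $|\mathcal{A}| \ge 2$. Otherwise, Lemma~\ref{lem-one} shows that the path consists of laps from $(Xu,wXv)$. Since the size grows, $X$ occurs in $uv$. By Lemma~\ref{lem-runs}, $L(X)/L(w)$ is unbounded on $C(E_0)$. Then $E_0$ would be a pump. Because a winner remains a head until it loses, it follows that every active variable loses infinitely often.

We first construct real lengths that follow the entire path. With these lengths, the path consumes an initial interval of positions. If the active variables are confined to that interval, a counting argument bounds the size. If they are not, Theorem~\ref{thm-closing} produces a leak.

\begin{lemma} \label{lem-limit}
After discarding an initial segment of the path, there are nonnegative length functions $t_0,t_1,\dots$ such that $t_0 \in \overline{C}(E_0)$ and the step from $E_s$ is compatible with $t_s$ and yields $t_{s+1}$. For every active $X$, we have $t_s(X)>0$ and $t_s(X) \to 0$. Every loser that is not active has length zero.
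\end{lemma}
\begin{proof}
Let $\mathcal{B}$ be the set of losers that are not active. For each $j$, take a run that follows the first $j$ steps, and scale its lengths so that the initial lengths of the active variables sum to $1$. Each step subtracts the length of the loser from this sum. A variable of $\mathcal{B}$ keeps its length and loses infinitely often, so its length tends to $0$ as $j \to \infty$. Pass to a subsequence along which the initial lengths converge on $\mathcal{A}$. Then the lengths at each time $s$ converge on $\mathcal{A} \cup \mathcal{B}$ to a nonnegative vector $t_s$. The vector $t_{s+1}$ arises from $t_s$ by subtracting the value of the loser from that of the winner.

The support of $t_s$ is a nonincreasing subset of $\mathcal{A}$. It is never empty, because a winner can leave it only by beating another of its members. Discard an initial segment so that the support is constant. If the winner of a step is in the support, then so is the next winner, which is either the same variable or beats it. Every active variable wins infinitely often, so the support is $\mathcal{A}$. The values of the losers have a finite sum, and each active variable loses infinitely often, so $t_s \to 0$ on $\mathcal{A}$.

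Finally, $t_0$ is a limit of restrictions of points of $C(E_0)$. A projection of a polyhedral cone is closed, so $t_0$ extends to a point of $\overline{C}(E_0)$. The variables outside $\mathcal{A} \cup \mathcal{B}$ are never heads, and we give them these same values in every $t_s$.
\end{proof}

From now on, all notation refers to the shortened path, for which \eqref{eq-noleak} holds equally. Put $P_s=P(U_s,V_s,t_s)$ and
\[
m = \sum_{X \in \mathcal{A}} t_0(X), \qquad m_s = m - \sum_{X \in \mathcal{A}} t_s(X),
\]
so that $m_s \to m$. Call a vertex \emph{active} if its variable is. By Lemma~\ref{lem-contract}, $P_s$ arises from $P_0$ by contracting the edges at positions in $[0,m_s)$. The contraction sends active vertices to active vertices and fixes the others. In particular, every edge of $P_0$ at a position less than $m$ joins active vertices. We say that the path is \emph{confined} if no other edge of $P_0$ meets an active vertex.

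\subsection{The confined case}

Assume in this subsection that the path is confined. For active $X$, write $l_X=|U_s|_X$ and $r_X=|V_s|_X$, with the time $s$ understood. We have $l_X+r_X \ge 1$. In $P_s$, the edges at positions less than $m-m_s$ have two active ends, and the other edges have none. Measuring the ends on each side gives
\begin{equation} \label{eq-balance}
\sum_{X \in \mathcal{A}} (l_X-1)\,t_s(X) = 0 = \sum_{X \in \mathcal{A}} (r_X-1)\,t_s(X).
\end{equation}

\begin{lemma} \label{lem-free}
For all large $s$, the following holds. If $L$ is nonnegative, vanishes outside $\mathcal{A}$, and satisfies $L(U_s)=L(V_s)$, then $L \in \overline{C_s}$, and every loop of $P(U_s,V_s,L)$ is twisted over $C_s$.
\end{lemma}
\begin{proof}
Call a boundary $b$ of $E_0$ \emph{early} if $t_0(b)<m$, and \emph{late} otherwise. Since $t_0 \in \overline{C}(E_0)$, the early boundaries precede the late ones. Take $s$ so large that $m_s>t_0(b)$ for every early $b$. Write $\sigma_s(U_0)=wU_s$ and $\sigma_s(V_0)=wV_s$, so that $t_s(w)=m_s$.

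For early $b$, the word $\sigma_s(b)$ is a prefix of $w$. As $C_s$ is nonempty, the boundary order on the early boundaries is the order of these prefixes, and every nonnegative length function respects it weakly. A late boundary $b$ contains all occurrences of active variables on its side, and $\sigma_s$ fixes the other variables. So $L(\sigma_s(b))=L(wU_s)=L(wV_s)$. Hence $L \circ \sigma_s \in \overline{C}(E_0)$, which means that $L \in \overline{C_s}$.

A loop comes from prefixes $uX$ of $U_s$ and $vX$ of $V_s$ with $X$ active. Suppose its shift vanishes on $C_s$. The heads of $E_s$ are distinct and the points of $C_s$ are positive, so $u$ and $v$ are both nonempty. They are therefore boundaries of $E_s$. Since the path is confined, $t_s(u)<m-m_s$, so some later step of the path removes $u$. Take a run from $E_0$ that follows the path through that step. Its length function at time $s$ lies in $C_s$, so it gives $u$ and $v$ the same position. Hence they are removed together. This is impossible, since a strict step removes only one boundary.
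\end{proof}

\begin{lemma} \label{lem-types}
For all large $s$, the following statements and their duals hold.
\begin{enumerate}[label=(\alph*)]
\item If the left head $X$ is active, then $l_X \ge r_X$.
\item If some active $Z$ has $(l_Z,r_Z)=(1,0)$, then every active $X$ with $r_X \ge l_X$ has $l_X \le 1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each part, we obtain a leak from Lemma~\ref{lem-free}, contradicting \eqref{eq-noleak}. Variables that are not mentioned get length zero.

For (a), suppose $r_X>l_X \ge 1$. By \eqref{eq-balance}, some active $Z$ has $r_Z=0$, and so $l_Z \ge 1$. Put $L(X)=l_Z$ and $L(Z)=r_X-l_X$. Both sides have length $r_Xl_Z$. The edge at position $0$ is a loop at $(X,0)$, and the second occurrence of $X$ on the right gives a later edge at this vertex.

For (b), suppose $r_X \ge l_X \ge 2$. Put $L(X)=1$ and $L(Z)=r_X-l_X$. Both sides have length $r_X$, and only $X$ has positive length on the right. So each occurrence of $X$ on the left gives a loop at $(X,0)$. The first two of these loops form a leak.
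\end{proof}

\begin{lemma} \label{lem-confined}
If the path is confined, then the size is bounded along it.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-gaps}, it suffices to bound $l_X$ and $r_X$ for active $X$ and large $s$. These numbers change only when the left head $X$ and the right head $Y$ are both active. By \eqref{eq-counts}, the loser then receives the counts
\[
(l,r) = (l_X+l_Y-1,\ r_X+r_Y-1).
\]
By Lemma~\ref{lem-types}(a) and its dual, $l_X-r_X \ge 0 \ge l_Y-r_Y$. So the largest difference between the two counts of an active variable never increases. Let $K$ bound it.

Call an active variable \emph{heavy} if both its counts are at least $2$. The counts of the other active variables are at most $K+1$. If neither head is heavy, or if the loser is not heavy after the step, then $l,r \le 2K+1$.

In the remaining case, we may assume by duality that $X$ is heavy before the step and that the loser is heavy after it. Since $l_X \ge r_X \ge 2$, the dual of Lemma~\ref{lem-types}(b) shows that no active variable has counts $(0,1)$ before the step. The same is true after the step, because only the loser changes. On the other hand, adding the two identities in \eqref{eq-balance} shows that whenever a heavy variable exists, some active variable occurs exactly once. So there is an active variable with counts $(1,0)$, both before and after the step. Before the step, Lemma~\ref{lem-types}(b) gives $l_Y \le 1$, so $l \le l_X$. After the step, it gives $r<l$.

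Thus no step raises the largest count above the maximum of its previous value and $2K+1$.
\end{proof}

\subsection{The unconfined case}

Assume now that the path is not confined. The boundary order of $E_0$ may impose many linear equations, so we cannot apply Theorem~\ref{thm-closing} to the consumed edges alone. Instead, we keep all edges except those in one short interval, placed as late as possible. The only length equation that no longer comes from a word equation will be the one for this interval.

All our intervals are closed on the left and open on the right, so every finite walk in $P_0$ can be translated slightly to the right. Let $p_2$ be the supremum of the positions of the edges that lie in a component with an active vertex. It is not attained, and $p_2>m$. Choose $p_1 \in [m,p_2)$ so that no boundary has its position in $(p_1,p_2)$. The edges at positions in $[p_1,p_2)$ form the \emph{hole}. Let $P^-$ be $P_0$ without these edges.

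Some walk leads from an active vertex to an edge of the hole. Stop it when it first reaches an end of such an edge, and translate it to the right. We obtain a half-open interval $I$ of ends of hole edges that is joined in $P^-$, by parallel walks, to an interval of active vertices. Let $\Omega$ be the set of vertices connected to $I$ in $P^-$. By the choice of $p_2$, every edge of $P^-$ with ends in $\Omega$ has position less than $p_1$.

\begin{lemma} \label{lem-infinite}
Almost every vertex of $\Omega$ lies in an infinite component of $P^-$.
\end{lemma}
\begin{proof}
The contraction from $P_0$ to $P_s$ is a piecewise translation, and its fibers are connected in $P^-$ because $m_s<p_1$. So it maps the active vertices whose components in $P^-$ have size at most $n$ at most $n$-to-one into a set of measure $m-m_s$. Letting $s \to \infty$ shows that these vertices form a null set. The claim follows for the active vertices, hence for $I$, and hence for $\Omega$, which is reached from $I$ by countably many partial translations.
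\end{proof}

The positions of the boundaries, together with $p_1$ and $p_2$, divide the edges of $P^-$ into finitely many half-open intervals, which we call \emph{bands}. Traversed in either direction, a band translates one interval of vertices, its \emph{domain}, onto another. The next lemma is a variant of a standard fact about systems of isometries, due to Imanishi (see \cite[Section~3]{glp}). We include a proof.

\begin{lemma} \label{lem-distance}
There is an $n$ such that every vertex of $\Omega$ is joined to $I$ by a walk in $P^-$ of length at most $n$.
\end{lemma}
\begin{proof}
Call an edge \emph{interior} if it lies in the interior of its band. Let $O_n$ be the set of vertices joined to the interior of $I$ by at most $n$ interior edges, and let $O=\bigcup_n O_n$. These sets are open.

We first show that $O$ has finitely many maximal intervals. Call such an interval \emph{singular} if it meets $I$ or its closure contains an endpoint of a domain. There are finitely many of these. If a nonsingular interval $Q$ meets the domain of a band, then the closure of $Q$ lies in the interior of that domain. The band then carries $Q$ onto a maximal interval of $O$, since the endpoints of $Q$, and hence their images, are not in $O$. Following a walk from $Q$ to $I$, we see that $Q$ has the same length as some singular interval. The lengths are therefore bounded below, which proves the claim.

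Next we show that $O=O_n$ for some $n$. By compactness, it suffices to consider the part of $O$ near each endpoint $y$ of a maximal interval. Say that $y$ is a right endpoint, the other case being symmetric. Let $Y$ be the set of points obtained from $y$ by repeatedly applying the translation of a band whose domain contains an open left neighborhood of the current point. Each point of $Y$ has an open left neighborhood that is joined to one of $y$ by parallel walks of interior edges, and so lies in $O$. If $Y$ meets $O$, then it meets some open set $O_k$, and a left neighborhood of $y$ lies in some $O_n$. Otherwise, $Y$ consists of right endpoints of maximal intervals, so it is finite. For all small $\eta>0$, the set $Y-\eta$ is then an entire component of $P^-$, so it lies in $O_{|Y|}$.

Finally, translating walks to the right shows that every vertex of $\Omega$ has an open right neighborhood in $O=O_n$. The vertices within distance $n$ of $I$ form a finite union of intervals $[a,b)$, so this union contains $\Omega$.
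\end{proof}

\begin{lemma} \label{lem-unconfined}
If the path is not confined, then $(U_0,V_0,C(E_0))$ has a leak.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-distance}, $\Omega$ is the union of finitely many half-open intervals $J_0$, each of which begins a \emph{chain} $J_0,J_1,\dots,J_k$. Here $J_k \subseteq I$, and consecutive members of the chain are the two ends of an interval of edges in a band. We will subdivide the equation so that these chains persist when the lengths change.

Mark the positions $0$, $p_1$, $p_2$, and the positions of all boundaries. Also mark the endpoints of the intervals of edges used in the chains, and the endpoints of the finitely many intervals that make up the set of edges of $P^-$ with ends in $\Omega$. No marked position lies in $(p_1,p_2)$. Cut each interval $[0,t_0(X))$ at the ends of the edges at marked positions and at the endpoints of the members of the chains. Regard the resulting \emph{pieces} as new variables, and let $\theta(X)$ be the product of the pieces of $X$, which is empty if $t_0(X)=0$. Each piece is contained in some $J_0$ or is disjoint from $\Omega$.

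The marked positions split $(\theta(U_0),\theta(V_0))$ into a list of equations. One of them, say $(u,v)$, corresponds to the hole. Each of the others uses only pieces inside $\Omega$ or only pieces outside $\Omega$. Let $S$ be the system formed by those of the first kind. All its equations precede $(u,v)$. Let $t'$ and $t''$ be the lengths of the pieces inside and outside $\Omega$, respectively. By Lemma~\ref{lem-infinite}, every piece inside $\Omega$ occurs in $S$, and almost every vertex of $P(S,t')$ lies in an infinite component.

Suppose a nonnegative length function $M$ on the pieces gives equal lengths to the two sides of every equation in the list. Every boundary $b$ of $E_0$ lies at a marked position, so $M(\theta(b))$ is a nondecreasing function of $t_0(b)$. Hence
\begin{equation} \label{eq-lift}
M \circ \theta \in \overline{C}(E_0).
\end{equation}

Write the linear form $M \mapsto M(u)-M(v)$ as $c'+c''$, where $c'$ involves the pieces inside $\Omega$ and $c''$ those outside. Then $c'(t')+c''(t'')=0$. We choose a subspace $H \subseteq H(S)$ containing $t'$, and a linear extension $L \mapsto \widehat{L}$ from $H$ to all pieces, as follows.
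\begin{itemize}
\item If $c'(t')=0$, let $H=H(S) \cap \ker c'$, and let $\widehat{L}$ vanish outside $\Omega$.
\item Otherwise, $c''(t'') \neq 0$. Choose a positive rational $\tau$ near $t''$ that satisfies the length equations of the second kind and for which $c''(\tau)$ has the same sign. Let $H=H(S)$, and let $\widehat{L}$ equal $-(c'(L)/c''(\tau))\,\tau$ outside $\Omega$.
\end{itemize}
In both cases the extension is defined over $\mathbb{Q}$, and \eqref{eq-lift} applies to $M=\widehat{L}$ for all $L$ in some neighborhood of $t'$ in $H$. By Theorem~\ref{thm-closing}, this neighborhood contains a positive rational $L$ such that $P(S,L)$ has a closed walk $\gamma$ twisted over $H$.

Up to the names of its vertices, $P(U_0,V_0,\widehat{L} \circ \theta)$ is the graph $P(\theta(U_0),\theta(V_0),\widehat{L})$. It therefore contains $P(S,L)$, and with it $\gamma$. The renaming changes the shift of an edge by the difference between the offsets of its two pieces within their variables, and these corrections cancel along a closed walk. So for $L' \in H$, the shift of $\gamma$ in the large graph takes the same value at $\widehat{L'} \circ \theta$ as its shift in $P(S,L)$ takes at $L'$. This value is nonzero for some $L'$ near $t'$. By \eqref{eq-lift}, $\gamma$ is twisted over $\overline{C}(E_0)$, and hence over $C(E_0)$.

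Each member of a chain is a word in the pieces. Consecutive members are the two sides of a block of consecutive equations of $S$, and the pieces of the last member occur in $uv$. So every vertex of $P(S,L)$ is connected to an edge of the equation $(u,v)$. This edge comes after all edges of $P(S,L)$, and together with $\gamma$ it forms a leak.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-sufficient} and~\ref{thm-main}]
If the path is confined, Lemma~\ref{lem-confined} contradicts the growth of the size. If it is not, Lemma~\ref{lem-unconfined} contradicts \eqref{eq-noleak}. This proves Theorem~\ref{thm-sufficient}. The converse and the decision procedure were given in Section~\ref{sec-pumps}.
\end{proof}

\section{Miscellaneous propositions} \label{sec-misc}

We record one consequence of each of the two main theorems.

\subsection{Strong termination}

The following proposition confirms \cite[Conjecture~9.1]{pb}.

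\begin{proposition} \label{prop-strong}
From a coherent extended word equation $E$, one can compute another, $E^*$, such that $E$ is strongly terminating if and only if $E^*$ is weakly terminating. Hence strong termination of coherent extended word equations is decidable.
\end{proposition}
\begin{proof}
Write $E=(U,V,<)$, and let $w$ be a word listing all the variables. Let $E^*$ have the word equation $(Uw,Vw)$. Its boundary order extends $<$, with $Uw' \approx Vw'$ for each prefix $w'$ of $w$. Then $C(E^*)=C(E)$. Suppose the run of $L$ from $E$ passes through $(U_s,V_s)$ with composite substitution $\sigma_s$. Then the run of $L$ from $E^*$ passes through $(U_s\sigma_s(w),V_s\sigma_s(w))$. When the first run ends, the second continues by canceling equal heads.

If $E$ is strongly terminating, then there are only finitely many walks from $E$, so the sizes in $\mathcal{G}_{E^*}$ are bounded by Lemma~\ref{lem-runs}. Conversely, suppose these sizes are bounded. Every variable of $U_sV_s$ occurs in $\sigma_s(w)$, so each strict step lengthens $\sigma_s(w)$, while a case I step leaves its length unchanged. The number of strict steps in a walk from $E$ is therefore bounded. By Lemma~\ref{lem-strict}, there is no infinite walk.
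\end{proof}

\subsection{The equations in a finite Nielsen graph}

\begin{proposition}
Let $(U,V)$ be a word equation, possibly with letters, that has size $N$ and $n$ distinct variables. If $\mathcal{N}_{U,V}$ is finite, then in each of its equations, every variable occurs at most $N$ times on each side, and every block of consecutive letters has length at most $2N(2N+2)^n$.
\end{proposition}
\begin{proof}
The graph contains no pump. Every equation in it is reached by strict steps, cancellations of equal heads, and erasures. The last two do not increase the count of any variable, so the proof of Theorem~\ref{thm-ordinary} gives the first bound.

A walk contains at most $n$ erasures, and each multiplies the length of the longest block by at most $N+1$. The erasures divide the walk into stages, each consisting of cancellations followed by strict steps. It suffices to show that a stage at most doubles the length of the longest block.

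Once both heads are distinct variables, strict steps do not increase this length, by the argument of Lemma~\ref{lem-gaps} with blocks in place of gaps. Before that, a variable $X$ may consume a block $g$ at the start of the opposite side. If $g$ is followed by $X$, then $X$ has no third occurrence, and the remaining steps of the stage only rotate $g$. Otherwise, $g$ is appended once to the block preceding each occurrence of $X$ other than the head. After this, the heads are distinct variables or one side is empty.
\end{proof}

\section{Future directions}

Our proof of Theorem~\ref{thm-main} uses compactness and gives no explicit bound on the distance to the nearest pump. The complexity of weak termination for extended word equations therefore remains open.

A second problem is to treat arbitrary linear length constraints, or letters together with a boundary order. In Lemma~\ref{lem-unconfined}, we used the fact that every length equation comes from a word equation that the procedure eventually processes. External constraints need not have this property. Letters can destroy it too, since a clash may stop the procedure before it reaches the part of the equation that imposes a constraint. A natural first step would be to settle the following question, which is related to the study of interval exchanges with linear restrictions \cite{dynnikov}.

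\begin{question}
Does Theorem~\ref{thm-closing} hold for rational subspaces $H \subseteq H(S)$ of arbitrary codimension?
\end{question}

\end{document}
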